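\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\sat}{\mathbf{sat}}
\newcommand{\hor}{\mathfrak{h}}

\title{Global Exponential Estimation for Position-Aided Inertial Navigation with Gyro Bias under Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We estimate position, velocity, attitude and a constant gyro bias from continuous position, magnetometer and IMU measurements. The accelerometer is unbiased, and bounds on the apparent acceleration, the angular velocity and the bias are known. Instead of requiring the acceleration and the magnetic field to be non-collinear at all times, we use an excitation condition that every motion of bounded speed satisfies when the field is not vertical. For bounded jerk, we give a continuous observer with twelve states, the dimension of the plant, that is uniformly globally exponentially stable. Its gains depend on the jerk and excitation bounds but not on the initial error. A second observer, with auxiliary integrators and periodic jumps, achieves the same stability without a jerk bound and with gains independent of the excitation. Both are input-to-state stable with respect to position noise. The excitation condition is necessary for any estimator that has these properties and reproduces the true state when started at it.
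\end{abstract}

\section{Introduction}
An inertial navigation system integrates the readings of an inertial measurement unit (IMU) and corrects the resulting drift with an aiding sensor, often a source of position. The attitude is then seen through the magnetic field and the apparent acceleration. The latter is measured in the body frame, but in the inertial frame it is available only as a second derivative of the position. This makes global convergence difficult to obtain, particularly when the gyro is biased.

Berkane and Tayebi \cite{BT21} proposed an observer on $\mathbb{SO}(3)\times\mathbb{R}^9$ that estimates the bias and dispenses with the auxiliary state used in \cite{BTM21}. It is semi-globally exponentially stable, with gains chosen according to the initial error. Grip \emph{et al.} \cite{Grip12,Grip15} obtained global exponential stability with a nine-parameter attitude matrix and an auxiliary vector, for 21 states in total. All these results use high gain, bounded jerk, and an acceleration that stays uniformly non-collinear with the magnetic field. The observers of van Goor, Hamel and Mahony \cite{vG23,vG25} converge almost globally under persistent excitation, with neither high gain nor a magnetometer, but they assume an unbiased IMU. The tutorial \cite{B26} gives a recent account of the subject.

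We keep the sensors of \cite{BT21} and prove three results for bounded acceleration, angular velocity and bias.
\begin{enumerate}
\item Under bounded jerk and persistent excitation, a continuous observer on $\mathbb{R}^{12}$ is uniformly globally exponentially stable (Theorem~\ref{th1}). It has the order of \cite{BT21} and the global stability of \cite{Grip15}, and it tolerates collinearity and free fall. Under the assumptions of \cite{BT21}, its rate can be prescribed.
\item At the price of auxiliary states and periodic jumps, the jerk bound can be dropped and the gains can be fixed from the bounds on acceleration, angular velocity and bias alone (Theorem~\ref{th2}). One tuning then serves every persistently exciting motion within these bounds.
\item Without the excitation condition, no estimator that is exact on noise-free data can be uniformly exponentially stable and robust to position noise (Theorem~\ref{th3}).
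\end{enumerate}
To our knowledge, global exponential stability with gyro bias was not previously available for this problem with twelve states, without pointwise non-collinearity, or with gains independent of the jerk.

Several tools are borrowed. The translational gain and the variable $\zeta$ of Appendix~\ref{appA} come from \cite{BT21}. Estimating attitude in an ambient vector space follows \cite{Grip15,MS17,CL18}. Shifting the bias estimate by a measured term is the usual reduced-order, or immersion and invariance, construction \cite{AKO08}. Our time-varying Lyapunov weight is of the kind used in \cite{ML17}. The second observer draws on IMU preintegration \cite{For17} and on the elimination of linear parameters in least squares \cite{GP73}.

Section~\ref{sec2} fixes the notation and Section~\ref{sec3} states the problem. Section~\ref{sec4} contains the observers and the theorems, Section~\ref{sec5} gives examples, and Section~\ref{sec6} concludes. The proofs are in the appendices.

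\section{Background}\label{sec2}
We write $\|\cdot\|$ for Euclidean and induced norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the $L^2$ norm. The matrix $[q]_\times$ satisfies $[q]_\times q'=q\times q'$. The map $\sat_c$ is the nearest-point projection onto the closed ball of radius $c$ centred at the origin. It is nonexpansive.

The inertial magnetic field $m_I$ is normalized to unit length and completed to a right-handed orthonormal basis $(n_1,n_2,m_I)$. For $q\in\mathbb{R}^3$, put
\[
\hor(q):=n_1^\top q+i\,n_2^\top q\in\mathbb{C}.
\]
Then $|\hor(q)|=\|m_I\times q\|$ and $\hor(m_I\times q)=i\hor(q)$.

For $h>0$, let $\mathcal H$ be the Hilbert space $L^2([0,h];\mathbb{C})$ modulo affine functions of $\tau\in[0,h]$. Its inner product is
\begin{equation}\label{ip}
\langle F_1,F_2\rangle=\int_0^h\! F_1\bar F_2-\sum_{l=0}^1\int_0^h\! F_1\pi_l\int_0^h\!\bar F_2\pi_l,
\end{equation}
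where $\pi_0,\pi_1$ is a real orthonormal basis of the affine functions. Double integration defines a compact injective operator $Q:L^2\to\mathcal H$. The formula
\[
(DF)(\tau):=\tau F(\tau)-2\int_0^\tau F
\]
preserves affine functions, so it defines an operator on $\mathcal H$ with $\|D\|\le3h$. Since $(DF)''=\tau F''$, we have $Q(\tau F)=DQF$. Summing the exponential series gives
\begin{equation}\label{mod}
Q(e^{is\tau}F)=e^{isD}QF,\qquad s\in\mathbb{R}.
\end{equation}

\section{Problem Formulation}\label{sec3}
The attitude $R\in\mathbb{SO}(3)$ and the translational state $x=[p^\top,v^\top]^\top$ obey
\begin{align}
\dot R&=R[\omega]_\times,\\
\dot x&=Ax+B(ge_3+a_I),
\end{align}
where $a_I$ is the apparent acceleration, $ge_3$ is gravity, and
\[
A=\begin{bmatrix}0&I_3\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\I_3\end{bmatrix}.
\]
The measurements are
\begin{equation}
\begin{aligned}
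\omega_y&=\omega+b,& a_B&=R^\top a_I,\\
m&=R^\top m_I,& y&=Cx+d.
\end{aligned}
\end{equation}
Here $b$ is the constant gyro bias, $C=[C_p\;\;0]$ with $C_p$ constant of rank three, and $d$ is a bounded measurable noise. Note that $\dot m=m\times\omega$.

\begin{assumption}\label{as1}
The signals $a_I,\omega$ are measurable, with $\|a_I\|\le c_a$, $\|\omega\|\le c_\omega$ and $\|b\|\le c_b$ for known positive constants.
\end{assumption}

\begin{assumption}\label{as2}
There are $T,c_0>0$ such that, for every $t\ge0$,
\[
\max_{t\le t'\le t+T}\Big\|\int_t^{t'}m_I\times a_I\Big\|\ge c_0 .
\]
\end{assumption}

The next assumption is used only for the first observer.

\begin{assumption}\label{as3}
The signal $a_I$ is Lipschitz with constant $c_L>0$.
\end{assumption}

Let $\alpha:=\|m\times a_B\|=\|m_I\times a_I\|$, a measured quantity. The hypotheses of \cite{BT21} include Assumptions~\ref{as1} and~\ref{as3}, together with $\alpha(t)\ge\alpha_0>0$ for all $t$. They imply Assumption~\ref{as2} with $T=\alpha_0/c_L$ and $c_0=\alpha_0^2/(2c_L)$. Section~\ref{sec5} shows that Assumption~\ref{as2} holds much more widely.

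An \emph{estimator} is a causal rule that starts at a time $t_0\ge0$ from a guess of $(x,R,b)$ in $\mathbb{R}^6\times\mathbb{SO}(3)\times\mathbb{R}^3$ and produces $(\hat x,\hat R,\hat b)$ from the measurements. We call it \emph{exact} if, on every motion satisfying Assumption~\ref{as1}, a correct guess and $d=0$ yield the true state at all later times. Put $\tilde x:=x-\hat x$, $\tilde b:=b-\hat b$ and
\[
\mathcal E:=\|\tilde x\|+\|R-\hat R\|_F+\|\tilde b\|,
\]
and let $\mathcal E_0$ be the same expression for the guess. We seek an exact estimator and $\kappa,\lambda>0$ such that
\begin{equation}\label{iss}
\mathcal E(t)\le\kappa e^{-\lambda(t-t_0)}\mathcal E_0+\kappa\sup_{[t_0,t]}\|d\|
\end{equation}
for all $t\ge t_0\ge0$, all guesses and all $d$. For $d=0$, this is uniform global exponential stability.

\section{Observer Design and Stability Analysis}\label{sec4}
\subsection{A continuous observer with twelve states}
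Given $m$, the attitude is an affine function of the single vector $u:=R^\top n_1$. Indeed, with $\Pi:=I_3-mm^\top$ and
\[
\mathcal R(q):=m_Im^\top+n_1(\Pi q)^\top+n_2(m\times q)^\top,
\]
we have $R=\mathcal R(u)$. Define also
\begin{align*}
G&:=n_1(\Pi a_B)^\top+n_2(a_B\times m)^\top,\\
J&:=[m]_\times+mm^\top,\\
\mathcal N(q)&:=[q]_\times+qm^\top+mq^\top .
\end{align*}
Direct computation gives
\begin{equation}\label{ids}
\begin{gathered}
(\mathcal R(q)-\mathcal R(q'))a_B=G(q-q'),\quad G^\top G=\alpha^2\Pi,\\
J^\top J=I_3,\quad Jq=m\times q+(m^\top q)m,\quad \dot J=\mathcal N(\dot m).
\end{gathered}
\end{equation}

Choose $K_0$ with $A-K_0C$ Hurwitz. For $\gamma\ge1$, put $L_\gamma=\mathrm{blockdiag}(\gamma I_3,\gamma^2I_3)$, $K=L_\gamma K_0$ and $K_v=B^\top K$. The observer has state $(\hat x,\hat u,\xi)\in\mathbb{R}^{6}\times\mathbb{R}^3\times\mathbb{R}^3$ and gains $k,\ell>0$:
\begin{align}
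\dot{\hat x}&=A\hat x+B(ge_3+\hat Ra_B)+K(y-C\hat x),\label{ox}\\
\dot{\hat u}&=\hat u\times(\omega_y-\bar b)+k\sigma_u,\label{ou}\\
\dot\xi&=\gamma\,m\times(\omega_y-\hat b)+\mathcal N\big(m\times(\omega_y-\bar b)\big)\bar b\nonumber\\
&\qquad+\ell\alpha^2\sigma_b\,m.\label{oxi}
\end{align}
The estimates and the innovation terms are
\begin{align}
\hat R&=\mathcal R(\hat u),\qquad \hat b=J^\top(\xi-\gamma m),\label{out}\\
\bar b&=\sat_{c_b}(\Pi\hat b)+\sat_{c_b}(mm^\top\hat b),\\
\sigma_u&=G^\top K_v(y-C\hat x)-\alpha^2mm^\top\hat u,\\
\sigma_b&=k\,(m\times\sat_1(\hat u))^\top\sigma_u+m^\top(\bar b-\hat b).\label{sb}
\end{align}
The right-hand side is locally Lipschitz in the state, and no measurement is differentiated.

Two features explain the design. First, the part of $Jb$ orthogonal to $m$ is $m\times b$, which enters $\dot m$ linearly. It can therefore be estimated without a filter state for $m$, while the remaining component of $\xi$ carries $m^\top b$. Second, the bias adaptation has one more factor $\alpha^2$ than the heading correction. When excitation returns after a pause, the accumulated heading error is thus removed before it can corrupt the bias estimate.

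\begin{theorem}\label{th1}
Let Assumptions~\ref{as1}--\ref{as3} hold, fix $K_0$ as above and $\ell>0$, and put
\[
\lambda=\frac{1-e^{-\ell c_0^2/T}}{8T}.
\]
There is $k^*>0$, and for each $k\ge k^*$ there is $\gamma^*\ge1$, such that for each $\gamma\ge\gamma^*$ the following holds with some $\kappa>0$. For every $t_0\ge0$, every initial state in $\mathbb{R}^{12}$ and every $d$, the solution of \eqref{ox}--\eqref{sb} exists for all $t\ge t_0$. With $\tilde u:=u-\hat u$, the error $\mathcal E_1:=\|\tilde x\|+\|\tilde u\|+\|\tilde b\|$ satisfies
\begin{equation}\label{iss1}
\mathcal E_1(t)\le\kappa e^{-\lambda(t-t_0)}\mathcal E_1(t_0)+\kappa\sup_{[t_0,t]}\|d\|.
\end{equation}
The numbers $k^*,\gamma^*,\kappa$ depend on the motion only through the constants in the assumptions. If in addition $\alpha(t)\ge\alpha_0>0$ for all $t$, the same holds with $\lambda=\ell\alpha_0^2/8$ and with $k^*,\gamma^*,\kappa$ depending also on $\alpha_0$.
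\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

A guess $(x_0,R_0,b_0)$ is loaded by setting $\hat x=x_0$, $\hat u=R_0^\top n_1$ and $\xi=Jb_0+\gamma m$. The resulting estimator is exact, because $(x,u,Jb+\gamma m)$ solves \eqref{ox}--\eqref{oxi} when $d=0$. Since $\|R-\hat R\|_F=\sqrt2\|\Pi\tilde u\|$, it satisfies \eqref{iss}.

The matrix $\hat R$ need not be a rotation, but $\mathcal R(\Pi\hat u/\|\Pi\hat u\|)$ is one, and its error is at most $2\sqrt2\|\tilde u\|$. If $\Pi\hat u=0$, any unit vector orthogonal to $m$ gives the same bound. This normalization is not fed back, so the topology of $\mathbb{SO}(3)$ does not obstruct global stability.

\subsection{An observer tuned without jerk or excitation bounds}
The gains above must be large compared with $c_L$. We now avoid this by comparing doubly integrated accelerations with positions on windows $[t_j,t_{j+1})$, where $t_j=t_0+jh$.

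On window $j$, the bias estimate is a constant $\hat b_j$ and
\begin{equation}\label{flow}
\dot{\hat R}=\hat R[\omega_y-\hat b_j]_\times,\qquad \hat R\in\mathbb{SO}(3).
\end{equation}
The estimate $\hat x$ follows \eqref{ox}, now with any $K$ that makes $A-KC$ Hurwitz. In the local time $\tau=t-t_j$, and with $C_p^\dagger$ a left inverse of $C_p$, define
\begin{align*}
M(\tau)&=\int_0^\tau m,\\
r(\tau)&=m(0)-m(\tau)+\int_0^\tau m\times(\omega_y-\hat b_j),\\
X_j&=Q\,\hor(\hat Ra_B),\\
Y_j&=\hor\big(C_p^\dagger y-\tfrac12g\tau^2e_3\big).
\end{align*}
We regard $X_j,Y_j$ as elements of $\mathcal H$, which removes the unknown position and velocity at $t_j$. For $Y\ne0$, let $Y^\perp$ be the component of $DY$ orthogonal to $Y$, and put
\begin{equation}\label{psi}
\Psi(X,Y):=\mathrm{Im}\big(\langle X,Y^\perp\rangle\langle Y,X\rangle\big),\qquad\Psi(X,0):=0.
\end{equation}
The value of $\Psi$ does not change when $X$ is multiplied by $e^{i\theta}$. It measures the drift of the heading error, whatever that error is.

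Let $\mathcal S(\hat R):=S\hat R$, where $S$ is a rotation of least angle taking $\hat Rm$ to $m_I$. At time $t_{j+1}$, with a gain $\varepsilon>0$, we set
\begin{align}
\hat b_{j+1}&=\sat_{c_b}\Big(\hat b_j+\varepsilon\!\int_0^h\! r\times M+\varepsilon^2\Psi(X_j,Y_j)\frac{M(h)}h\Big),\label{jb}\\
\Xi_j&=\tfrac12\varrho_j+\langle X_j,Y_j\rangle,\qquad \varrho_{j+1}=|\Xi_j|,\\
\hat R(t_{j+1})&=\exp\big(-\arg(\Xi_j)[m_I]_\times\big)\,\mathcal S\big(\hat R(t_{j+1}^-)\big),\label{jR}
\end{align}
where $\arg0:=0$. At $t_0$, we set $\varrho_0=1$ and apply $\mathcal S$ and $\sat_{c_b}$ to the attitude and bias guesses. By \eqref{ip}, all the required quantities are produced by finitely many integrators that are reset at each $t_j$. No signal history is stored.

\begin{theorem}\label{th2}
Let $0<h\le1/(24c_b)$ and let $A-KC$ be Hurwitz. There is $\varepsilon^*>0$, depending only on $(h,c_a,c_\omega,c_b)$, such that for every $\varepsilon\in(0,\varepsilon^*]$ the observer \eqref{ox}, \eqref{flow}--\eqref{jR} has the following properties.
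\begin{enumerate}
\item[(i)] It is exact. If $d=0$, then $\|\tilde b\|$ is nonincreasing on every motion satisfying Assumption~\ref{as1}.
\item[(ii)] On every motion satisfying Assumption~\ref{as1}, and Assumption~\ref{as2} for some $(T,c_0)$, it satisfies \eqref{iss}. The constants $\kappa,\lambda$ depend on the motion only through $(c_a,c_\omega,c_b,T,c_0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

\subsection{Necessity of the excitation}
\begin{theorem}\label{th3}
Consider a motion satisfying Assumption~\ref{as1}. An exact estimator satisfying \eqref{iss} along this motion, for some $\kappa,\lambda>0$, exists if and only if Assumption~\ref{as2} holds.
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

Within the bounds of Assumption~\ref{as1}, the observer of Theorem~\ref{th2} therefore meets the objective \eqref{iss} whenever any exact estimator does.

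\section{Examples}\label{sec5}
The examples below are analytical; we report no numerical simulations.

\emph{Bounded speed.} Suppose that $\|v\|\le c_v$ and $m_I\times e_3\ne0$. Since $a_I=\dot v-ge_3$,
\[
\Big\|\int_t^{t+T}m_I\times a_I\Big\|\ge gT\|m_I\times e_3\|-2c_v .
\]
Assumption~\ref{as2} thus holds for large $T$. Away from the magnetic poles, every motion of bounded speed is exciting, including hover.

\emph{A level circle.} Take the field direction $[0.033\;\;0.1\;\;0.49]^\top$ used in \cite{BT21}, and $p=[\cos\Omega t\;\;\sin\Omega t\;\;1]^\top$. Then $a_I=-[\Omega^2\cos\Omega t\;\;\Omega^2\sin\Omega t\;\;g]^\top$. If $\Omega^2=g\sqrt{0.033^2+0.1^2}/0.49$, that is $\Omega\approx1.45$ rad/s, then $a_I$ is collinear with $m_I$ once per lap. The hypotheses of \cite{BT21,Grip15} fail. Theorems~\ref{th1} and~\ref{th2} apply for any bounded $\omega$.

\emph{Hopping.} With the same field, let $a_I$ alternate between $0$ and $-2ge_3$ on intervals of equal length. The vehicle is in free fall half of the time, and $a_I$ is discontinuous. The speed is bounded, so Theorem~\ref{th2} applies for bounded $\omega$. A bias of $3$ deg/s per axis, as in \cite{BT21}, is covered by $c_b=0.1$ rad/s, which allows $h=0.4$ s.

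\section{Conclusion}\label{sec6}
For bounded acceleration, angular velocity and gyro bias, we have identified the excitation condition under which position-aided navigation with a magnetometer admits an exact, noise-robust, globally exponentially stable estimator. With bounded jerk, twelve continuous states suffice. With auxiliary states and jumps, neither the jerk nor the excitation level enters the tuning. Our gain thresholds have not been optimized. Accelerometer bias, noise in the other sensors, sampled positions and operation without a magnetometer are not covered.

\appendices
\section{Proof of Theorem~\ref{th1}}\label{appA}
Constants in $O(\cdot)$ may depend on $\ell,K_0,C_p$ and the constants in the assumptions, but not on $k$, $\gamma$ or the state. Those in $O_k(\cdot)$ may also depend on $k$. We take $k\ge3\ell$, and $d=0$ until the last step. Derivatives are understood almost everywhere.

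\subsection{Error dynamics}
Put
\begin{gather*}
\beta:=b-\bar b,\qquad z:=m\times\tilde b,\qquad s:=m^\top\tilde b,\\
\zeta:=\gamma^2L_\gamma^{-1}\big[(A-KC)\tilde x+BG\tilde u\big],\\
f:=(\|\zeta\|^2+\|z\|^2)^{1/2},\qquad\rho:=\max(\|\hat u\|-1,0).
\end{gather*}
Saturation is nonexpansive and fixes $\Pi b$ and $mm^\top b$. Hence
\begin{equation}\label{beta}
\|\beta\|\le\min(\|\tilde b\|,3c_b),\qquad\|\Pi\beta\|\le\|z\|.
\end{equation}
By \eqref{ids}, $\dot{\tilde x}=(A-KC)\tilde x+BG\tilde u$. Using $L_\gamma^{-1}(A-KC)L_\gamma=\gamma(A-K_0C)$, we obtain
\begin{equation}\label{dz}
\dot\zeta=\gamma(A-K_0C)\zeta+B\tfrac{d}{dt}(G\tilde u).
\end{equation}
Moreover, $K_v(y-C\hat x)=G\tilde u-B^\top\zeta$ and $m^\top u=0$, so
\begin{equation}\label{su}
\sigma_u=\alpha^2\tilde u-G^\top B^\top\zeta=\alpha^2\tilde u+O(f).
\end{equation}
Since $\dot u=u\times\omega$ and $\omega_y-\bar b=\omega+\beta$,
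\begin{equation}\label{du}
\dot{\tilde u}=\tilde u\times(\omega+\beta)-u\times\beta-k\sigma_u.
\end{equation}
For $\|\hat u\|>1$, equations \eqref{ou} and \eqref{su} give $\frac d{dt}\|\hat u\|\le k\alpha^2(1-\|\hat u\|)+O_k(f)$. Thus
\begin{equation}\label{drho}
\tfrac d{dt}\rho^2\le-2k\alpha^2\rho^2+O_k(\rho f).
\end{equation}

Next, $J\tilde b=z+sm=Jb-\xi+\gamma m$. Differentiation gives
\begin{gather*}
\tfrac d{dt}(J\tilde b)=-\gamma z+\Delta-\ell\alpha^2\sigma_bm,\\
\Delta:=\mathcal N(m\times\omega)\beta-\mathcal N(m\times\beta)\bar b=O(\|\tilde b\|).
\end{gather*}
For $q\perp m$, the row vector $m^\top\mathcal N(q)=(q+m\times q)^\top$ annihilates $m$. By \eqref{beta}, it follows that $m^\top\Delta=O(\|z\|)$. Since $z=\Pi J\tilde b$, $s=m^\top J\tilde b$ and $\dot m\perp m$, we get
\begin{equation}\label{dzs}
\dot z=-\gamma z+O(\|\tilde b\|),\qquad \dot s=-\ell\alpha^2\sigma_b+O(\|z\|).
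\end{equation}

\subsection{Cancelling the large gain in the bias equation}
Let $u^\perp:=m\times u$ and $\theta:=\hat u^\top u^\perp=-\tilde u^\top u^\perp$. We have $\dot u^\perp=u^\perp\times\omega$ and $u^\perp\times u=-m$. Therefore \eqref{ou}, \eqref{beta} and \eqref{su} yield
\begin{align}
\dot\theta&=(\hat u\times\beta+k\sigma_u)^\top u^\perp\nonumber\\
&=-m^\top\beta-k\alpha^2\theta+O(\|\tilde u\|)+O_k(f).\label{dth}
\end{align}
Write $\sat_1(\hat u)=\varsigma\hat u$ with $0<\varsigma\le1$. Then $(1-\varsigma)|\theta|\le(1-\varsigma)\|\hat u\|=\rho$. Also $(m\times\hat u)^\top\tilde u=-\theta$ and $m^\top(\bar b-\hat b)=s-m^\top\beta$. Substitution in \eqref{sb} gives
\[
\sigma_b=-k\alpha^2\theta+s-m^\top\beta+O_k(\rho+f).
\]
Comparing with \eqref{dth}, we find
\[
\sigma_b-\dot\theta=s+O(\|\tilde u\|)+O_k(\rho+f).
\]
Define $\eta:=s+\ell\alpha^2\theta$. Assumption~\ref{as3} gives $|\frac d{dt}\alpha^2|\le2c_L\alpha$, so \eqref{dzs} becomes
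\begin{equation}\label{deta}
\dot\eta=-\ell\alpha^2\eta+O(\alpha\|\tilde u\|)+O_k(\rho+f).
\end{equation}
The term in $\tilde u$ carries a factor $\alpha$, and its constant is independent of $k$. This is what permits $\alpha$ to vanish. We also record that
\begin{equation}\label{bb}
\|\tilde b\|\le f+|\eta|+\ell\alpha^2\|\tilde u\|.
\end{equation}

\subsection{Lyapunov function}
By Assumption~\ref{as2} and the Cauchy--Schwarz inequality, $\int_t^{t+T}\alpha^2\ge c_0^2/T$. Hence
\[
w(t):=\int_t^\infty\exp\Big(-\ell\int_t^{t'}\alpha^2\Big)dt'
\]
satisfies $\dot w=\ell\alpha^2w-1$ and $1/(\ell c_a^2)\le w\le\bar w$, with $\bar w:=T/(1-e^{-\ell c_0^2/T})$. If $\alpha\ge\alpha_0$, we may instead take $\bar w:=1/(\ell\alpha_0^2)$. In both cases $\lambda=1/(8\bar w)$.

From \eqref{su}, \eqref{du} and \eqref{bb},
\[
\tilde u^\top\dot{\tilde u}\le-(k-\ell)\alpha^2\|\tilde u\|^2+\|\tilde u\|\big(|\eta|+O_k(f)\big).
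\]
Apply Young's inequality to this bound, to \eqref{deta} and to \eqref{drho}, and use $2k-3\ell\ge k$. The result is
\begin{align*}
\tfrac d{dt}(w\|\tilde u\|^2)&\le-\tfrac12\|\tilde u\|^2-\frac{k\alpha^2}{\ell c_a^2}\|\tilde u\|^2\\
&\qquad+4\bar w^2\eta^2+O_k(f^2),\\
\tfrac d{dt}(w\eta^2)&\le-\tfrac34\eta^2+\kappa_1\alpha^2\|\tilde u\|^2+\kappa_2(\rho^2+f^2),\\
\tfrac d{dt}(w\rho^2)&\le-\tfrac34\rho^2+O_k(f^2),
\end{align*}
where $\kappa_1>0$ is independent of $k$ and $\gamma$, and $\kappa_2>0$ is independent of $\gamma$. Put $\nu_1:=16\bar w^2$ and fix
\[
k\ge k^*:=\max(3\ell,\ \ell c_a^2\nu_1\kappa_1).
\]
With $\nu_2:=4\nu_1\kappa_2$, the function $V_1:=w(\|\tilde u\|^2+\nu_1\eta^2+\nu_2\rho^2)$ satisfies
\begin{equation}\label{V1}
\dot V_1\le-\frac{V_1}{2\bar w}+O_k(f^2).
\end{equation}

The matrix
\[
GR^\top=n_1\big((I_3-m_Im_I^\top)a_I\big)^\top+n_2(a_I\times m_I)^\top
\]
is bounded and Lipschitz in time. By \eqref{du}, $\frac d{dt}(R\tilde u)=R(\tilde u\times\beta-u\times\beta-k\sigma_u)$. Writing $G\tilde u=(GR^\top)(R\tilde u)$ and using \eqref{beta}, \eqref{su} and \eqref{bb}, we obtain
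\[
\|\tfrac d{dt}(G\tilde u)\|+\|\tilde b\|=O_k(\sqrt{V_1}+f).
\]
Let $P>0$ solve $P(A-K_0C)+(A-K_0C)^\top P=-I_6$, and put $V_2:=\zeta^\top P\zeta+\|z\|^2$. By \eqref{dz} and \eqref{dzs},
\[
\dot V_2\le-\gamma f^2+O_k(f\sqrt{V_1}+f^2)\le-\gamma f^2+\frac{V_1}{6\bar w}+O_k(f^2).
\]
Combining this with \eqref{V1}, we find $\gamma^*$ such that $V:=V_1+V_2$ satisfies $\dot V\le-V/(3\bar w)$ for all $\gamma\ge\gamma^*$.

Fix such a $\gamma$. The linear map $(\tilde x,\tilde u,\tilde b)\mapsto(\zeta,\tilde u,z,\eta)$ and its inverse on its range are bounded uniformly in time, because $A-KC$ is invertible. Also $\rho\le\|\tilde u\|$. Thus $V$ lies between two positive multiples of $\mathcal E_1^2$.

Finally, let $d\ne0$ and keep the same error variables. The noise adds $-Kd$ to $\dot{\tilde x}$ and $G^\top K_vd$ to $\sigma_u$. Since $\sat_1(\hat u)$ is bounded, it adds at most a constant times $\sqrt V\|d\|$ to $\dot V$. Hence
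\[
\dot V\le-\frac V{4\bar w}+\kappa_3\|d\|^2
\]
for some $\kappa_3$. This excludes finite escape and proves \eqref{iss1}.\hfill$\square$

\section{Proof of Theorem~\ref{th2}}\label{appB}
For $Y\in\mathcal H$, define the Gram determinant
\[
\Gamma(Y):=\|Y\|^2\|DY\|^2-|\langle DY,Y\rangle|^2 .
\]
For $Y\neq0$, it equals $\|Y\|^2\|Y^\perp\|^2$. The first lemma shows that $\Psi$ has the sign of the frequency shift for every signal, however weak or irregular.

\begin{lemma}\label{l1}
If $s,\theta\in\mathbb{R}$ and $|s|\|D\|\le1/4$, then $\Psi(e^{i\theta}e^{isD}Y,Y)=\varsigma\,s\,\Gamma(Y)$ for some $\varsigma\in[1/3,3]$.
\end{lemma}
\begin{proof}
We may assume $Y\ne0$. Put $\Lambda:=\langle DY,Y\rangle/\|Y\|^2$, so that $(D-\Lambda)Y=Y^\perp$ and $|s|\|D-\Lambda\|\le1/2$. The exponential series gives
\[
X:=e^{i\theta}e^{isD}Y=c\,\big(Y+is(Y^\perp+F)\big),
\]
where $c:=e^{i\theta+is\Lambda}$ and
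\[
\|F\|\le\sum_{n\ge2}\frac{2^{1-n}}{n!}\|Y^\perp\|\le0.3\|Y^\perp\|.
\]
Since $|s|\|Y^\perp\|\le\|Y\|/4$, it follows that
\begin{align*}
\langle X,Y^\perp\rangle&=c\,is\|Y^\perp\|^2(1+\delta_1),&|\delta_1|&\le0.3,\\
\langle X,Y\rangle&=c\|Y\|^2(1+\delta_2),&|\delta_2|&\le0.075.
\end{align*}
Thus we may take $\varsigma=|c|^2\,\mathrm{Re}[(1+\delta_1)(1+\bar\delta_2)]$. The first factor lies in $[e^{-1/2},e^{1/2}]$ and the second in $[0.6,1.4]$.
\end{proof}

\subsection{Estimates on one window}
Until noise is introduced, constants in $O(\cdot)$ depend only on $(h,c_a,c_\omega,c_b)$. On window $j$, the error $\tilde b=\tilde b_j$ is constant and $\|\tilde b\|\le2c_b$. Put $E:=\hat RR^\top$. By construction $E(0)$ fixes $m_I$, so $E(0)=\exp(\theta_j[m_I]_\times)$ with $|\theta_j|\le\pi$. Also
\begin{equation}\label{dE}
\dot E=E[R\tilde b]_\times .
\end{equation}
Integrating $\dot m=m\times\omega$ shows that $r=M\times\tilde b$. Define
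\[
\mu:=\|r\|_2,\quad s:=\frac{M(h)^\top\tilde b}h,\quad \mathsf a:=\hor(a_I),\quad Y_j^\circ:=Q\mathsf a.
\]
When $d=0$, we have $Y_j=Y_j^\circ$. The elements $X_j$ and $Y_j^\circ$ are $O(1)$.

\begin{lemma}\label{l2}
On every window,
\begin{gather}
\|\tilde b\|\le|s|+O(\mu),\label{l2a}\\
\|X_j-e^{i\theta_j}e^{isD}Y_j^\circ\|=O(\mu).\label{l2b}
\end{gather}
\end{lemma}
\begin{proof}
We first prove \eqref{l2a} and
\begin{equation}\label{l2c}
\int_0^h|m^\top\tilde b-s|=O(\mu).
\end{equation}
Both are trivial if $\tilde b=0$. Otherwise put $F:=r/\|\tilde b\|$ and $\chi:=m^\top\tilde b/\|\tilde b\|$. Then $\|F'\|^2=1-\chi^2$ and $\|F''\|\le c_\omega$. We use the interpolation inequality \cite[Thm.~5.2]{AF03}
\[
\|F'\|_2^2\le\kappa_h\|F\|_2(\|F\|_2+\|F''\|_2),
\]
valid on $H^2(0,h)$ with $\kappa_h$ depending only on $h$. It gives $\|\tilde b\|\,\|F'\|_2^2=O(\mu)$.

We claim that $\int_0^h|\chi-\chi_0|=O(\|F'\|_2^2)$ for some $\chi_0\in\{-1,1\}$. If $\chi$ has no zero, take its sign and use $1-|\chi|\le1-\chi^2$. If $\chi$ has a zero, then $|\chi|\le1/2$ on a subinterval of length at least $\min(h/2,1/(2c_\omega))$, because $|\chi'|\le c_\omega$. In that case $\|F'\|_2^2$ is bounded below by a positive constant, and either sign works. Consequently
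\[
\int_0^h\big|m^\top\tilde b-\chi_0\|\tilde b\|\big|=O(\mu).
\]
Since $s$ is the mean of $m^\top\tilde b$, both \eqref{l2a} and \eqref{l2c} follow.

Next, let $\hat m:=\hat R^\top m_I$ and $\iota:=\|m-\hat m\|=\|Em_I-m_I\|$. The vector $q:=m-\hat m+r$ satisfies $q(0)=0$ and $\dot q=(q-r)\times(\omega+\tilde b)$. Hence
\[
\|q(\tau)\|\le(c_\omega+2c_b)\int_0^h\|r\|,
\]
and so $\|\iota\|_2=O(\mu)$.

Put $\varphi:=\hor(En_1)$. We have $\hor(Em_I)=O(\iota)$ and
\[
\hor(En_2)=\hor(Em_I\times En_1)=i\varphi+O(\iota).
\]
Therefore $\hor(\hat Ra_B)=\hor(Ea_I)=\varphi\mathsf a+O(\iota)$. Furthermore,
\[
(R\tilde b)\times n_1=(m^\top\tilde b)n_2-(n_2^\top R\tilde b)m_I,
\]
so \eqref{dE} gives $\dot\varphi=i(m^\top\tilde b)\varphi+O(\iota)$, with $\varphi(0)=e^{i\theta_j}$. Variation of constants and \eqref{l2c} yield $\varphi=e^{i\theta_j+is\tau}+O(\mu)$ uniformly on the window. Thus
\[
\|\hor(\hat Ra_B)-e^{i\theta_j+is\tau}\mathsf a\|_2=O(\mu).
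\]
Applying $Q$ and using \eqref{mod} proves \eqref{l2b}.
\end{proof}

\subsection{Descent of the bias error}
Put $\Gamma_j:=\Gamma(Y_j^\circ)=O(1)$. The choice of $h$ ensures that $|s|\|D\|\le6hc_b\le1/4$. By \eqref{psi},
\[
|\Psi(X,Y)-\Psi(X',Y)|\le(\|X\|+\|X'\|)\|X-X'\|\sqrt{\Gamma(Y)}.
\]
Lemmas~\ref{l1} and~\ref{l2} therefore give
\[
\Psi(X_j,Y_j^\circ)=\varsigma s\Gamma_j+O(\mu\sqrt{\Gamma_j}),\qquad\varsigma\in[1/3,3].
\]
Let $\Delta_j$ be the increment of $\hat b_j$ inside the saturation in \eqref{jb}, evaluated with $Y_j^\circ$ in place of $Y_j$. Since $\tilde b^\top(r\times M)=\|r\|^2$, Young's inequality gives, for $\varepsilon\le1$,
\begin{align*}
\tilde b^\top\Delta_j&\ge\varepsilon\mu^2+\tfrac14\varepsilon^2s^2\Gamma_j-O(\varepsilon^2\mu^2),\\
\|\Delta_j\|^2&=O(\varepsilon^2\mu^2+\varepsilon^4s^2\Gamma_j).
\end{align*}
Hence there are $\varepsilon^*,\kappa_0>0$, depending only on $(h,c_a,c_\omega,c_b)$, such that for $0<\varepsilon\le\varepsilon^*$,
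\begin{align}
\|\tilde b_j-\Delta_j\|^2&\le\|\tilde b_j\|^2-\varepsilon\mu^2-\tfrac14\varepsilon^2s^2\Gamma_j\nonumber\\
&\le(1-\kappa_0\varepsilon^2\Gamma_j)\|\tilde b_j\|^2.\label{desc}
\end{align}
The last step uses \eqref{l2a} and $\Gamma_j=O(1)$. We take $\kappa_0$ small enough that $\kappa_0\varepsilon^2\Gamma_j\le1/2$.

Saturation cannot increase the distance to $b$, so $\|\tilde b_j\|$ is nonincreasing when $d=0$. If moreover the guess is correct, then $r=0$, $X_j=Y_j$, $\Psi(X_j,Y_j)=0$ and $\Xi_j>0$ on every window, by induction. No correction is applied, and the observer is exact. This proves (i).

\subsection{Use of the excitation}
Let $N:=\lceil T/h\rceil$. By Assumption~\ref{as2}, any $N$ consecutive windows include one on which
\begin{equation}\label{good}
\max_{0\le\tau\le h}\Big|\int_0^\tau\mathsf a\Big|\ge\frac{c_0}N .
\end{equation}
There is $\Gamma_*>0$ such that $\Gamma(Q\mathsf a)\ge\Gamma_*$ whenever $|\mathsf a|\le c_a$ and \eqref{good} holds. Otherwise, some sequence of such functions would converge weakly in $L^2$ to a limit $\mathsf a_*$, with Gram determinants tending to zero. Their primitives converge uniformly, so $\mathsf a_*\ne0$. Compactness of $Q$ gives $\Gamma(Q\mathsf a_*)=0$. Since $Q$ is injective, $\mathsf a_*$ and $\tau\mathsf a_*$ are then linearly dependent. This forces $\mathsf a_*=0$ almost everywhere, a contradiction.

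On a window satisfying \eqref{good}, we also have $\|Y_j^\circ\|^2\ge\sqrt{\Gamma_*}/(3h)$, because $\Gamma(Y)\le\|D\|^2\|Y\|^4$.

\subsection{Convergence in the presence of noise}
Constants may now also depend on $\varepsilon,K,C_p,T,c_0$. Fix a final time $t$ and put $\bar d:=\sup_{[t_0,t]}\|d\|$. We first show that, for some $\lambda_1>0$ and all $t'\in[t_0,t]$,
\begin{equation}\label{att}
\|R(t')-\hat R(t')\|_F+\|\tilde b(t')\|=O\big(e^{-\lambda_1(t'-t_0)}\mathcal E_0+\bar d\big).
\end{equation}
The left side is bounded, so we may assume $\bar d\le1$.

On each completed window, $\|Y_j-Y_j^\circ\|=O(\bar d)$. For bounded $X$, the map $Y\mapsto\Psi(X,Y)$ is Lipschitz on bounded sets. Indeed, $Y^\perp=DY-\Lambda Y$, where $\Lambda=\langle DY,Y\rangle/\|Y\|^2$ is bounded and has derivative $O(1/\|Y\|)$. By \eqref{desc},
\[
\|\tilde b_{j+1}\|\le(1-\kappa_0\varepsilon^2\Gamma_j)^{1/2}\|\tilde b_j\|+O(\bar d).
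\]
Since $\Gamma_j\ge\Gamma_*$ at least once in every $N$ windows, there is $\vartheta\in(1/2,1)$ with
\begin{equation}\label{bconv}
\|\tilde b_j\|=O(\vartheta^j\mathcal E_0+\bar d).
\end{equation}

By \eqref{dE}, $E$ turns through an angle of at most $h\|\tilde b_j\|$ during the window. The rotation $S$ in \eqref{jR} obeys the same bound. Thus
\[
\theta_{j+1}=\theta_j-\arg\Xi_j+O(\|\tilde b_j\|)\pmod{2\pi}.
\]
As $\mu$ and $|s|$ are $O(\|\tilde b_j\|)$, estimate \eqref{l2b} gives
\[
\langle X_j,Y_j\rangle=e^{i\theta_j}\|Y_j^\circ\|^2+O(\|\tilde b_j\|+\bar d).
\]
The sequence $\varrho_j$ is bounded, so $Z_j:=\varrho_je^{-i\theta_j}$ satisfies
\[
Z_{j+1}=\tfrac12Z_j+\|Y_j^\circ\|^2+O(\|\tilde b_j\|+\bar d).
\]
Compare it with the real sequence defined by $W_0=1$ and $W_{j+1}=\frac12W_j+\|Y_j^\circ\|^2$. The excitation gives
\[
W_j\ge2^{-N}\min\big(1,\sqrt{\Gamma_*}/(3h)\big).
\]
The initial alignment at most doubles the angle of the attitude error, so $|Z_0-W_0|\le|\theta_0|=O(\mathcal E_0)$. By \eqref{bconv} and $\vartheta>1/2$, we get $|Z_j-W_j|=O(\vartheta^j\mathcal E_0+\bar d)$.

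For $W>0$, $\varrho\ge0$ and $|\theta|\le\pi$, one has $|\varrho e^{-i\theta}-W|\ge W|\theta|/\pi$. Hence $|\theta_j|=O(\vartheta^j\mathcal E_0+\bar d)$. On window $j$,
\[
\|R-\hat R\|_F\le\sqrt2\,(|\theta_j|+h\|\tilde b_j\|),
\]
which proves \eqref{att}. Finally,
\[
\dot{\tilde x}=(A-KC)\tilde x+B(R-\hat R)a_B-Kd,
\]
with $A-KC$ Hurwitz and $\|a_B\|\le c_a$. Variation of constants and \eqref{att} give \eqref{iss}. This proves (ii).\hfill$\square$

\section{Proof of Theorem~\ref{th3}}\label{appC}
Sufficiency is Theorem~\ref{th2}. Suppose that Assumption~\ref{as2} fails. For each integer $n\ge1$, there is then a time $t_n$ such that
\[
\Big\|\int_{t_n}^t m_I\times a_I\Big\|\le n^{-2},\qquad t\in[t_n,t_n+n].
\]
Let $U:=2m_Im_I^\top-I_3$ be the half turn about $m_I$. Consider a second motion with attitude $UR$, apparent acceleration $Ua_I$, the same bias, and the same position and velocity at $t_n$. It satisfies Assumption~\ref{as1} and produces the same $\omega_y$, $a_B$ and $m$.

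Since $Ua_I-a_I=-2(I_3-m_Im_I^\top)a_I$, the two velocities differ by at most $2n^{-2}$ on $[t_n,t_n+n]$, and the two positions by at most $2/n$. On this interval, the noise-free data of the second motion are therefore data of the first with $\|d\|\le2\|C_p\|/n$.

Start an exact estimator at $t_n$ from the state of the second motion, and feed it these data. It returns $\hat R=UR$, and $\|R-UR\|_F=2\sqrt2=\mathcal E_0$. If \eqref{iss} held along the first motion, its value at $t_n+n$ would give
\[
2\sqrt2\le2\sqrt2\,\kappa e^{-\lambda n}+2\kappa\|C_p\|/n .
\]
This is false for large $n$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{BT21} S. Berkane and A. Tayebi, ``Nonlinear estimation for position-aided inertial navigation systems,'' arXiv:2103.13955, 2021.
\bibitem{BTM21} S. Berkane, A. Tayebi, and S. de Marco, ``A nonlinear navigation observer using IMU and generic position information,'' \emph{Automatica}, vol. 127, 2021, arXiv:2006.14056.
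\bibitem{Grip12} H. F. Grip, T. I. Fossen, T. A. Johansen, and A. Saberi, ``A nonlinear observer for integration of GNSS and IMU measurements with gyro bias estimation,'' in \emph{Proc. American Control Conference}, 2012.
\bibitem{Grip15} H. F. Grip, T. I. Fossen, T. A. Johansen, and A. Saberi, ``Globally exponentially stable attitude and gyro bias estimation with application to GNSS/INS integration,'' \emph{Automatica}, vol. 51, pp. 158--166, 2015.
\bibitem{vG23} P. van Goor, T. Hamel, and R. Mahony, ``Constructive equivariant observer design for inertial navigation,'' arXiv:2308.11124, 2023.
\bibitem{vG25} P. van Goor, T. Hamel, and R. Mahony, ``Synchronous observer design for inertial navigation systems with almost-global convergence,'' \emph{Automatica}, 2025.
\bibitem{B26} S. Berkane, ``Aided inertial navigation systems: A tutorial using modern Lie group methods,'' arXiv:2603.07143, 2026.
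\bibitem{MS17} P. Martin and I. Sarras, ``A global observer for attitude and gyro biases from vector measurements,'' in \emph{Proc. IFAC World Congress}, 2017, arXiv:1604.03714.
\bibitem{CL18} D. E. Chang and T. Lee, ``A global, continuous, and exponentially convergent observer for gyro bias and attitude of a rigid body,'' arXiv:1805.04863, 2018.
\bibitem{AKO08} A. Astolfi, D. Karagiannis, and R. Ortega, \emph{Nonlinear and Adaptive Control with Applications}. Springer, 2008.
\bibitem{ML17} M. A. Maghenem and A. Lor\'ia, ``Strict Lyapunov functions for time-varying systems with persistency of excitation,'' \emph{Automatica}, vol. 78, 2017.
\bibitem{For17} C. Forster, L. Carlone, F. Dellaert, and D. Scaramuzza, ``On-manifold preintegration for real-time visual-inertial odometry,'' \emph{IEEE Trans. Robotics}, vol. 33, no. 1, pp. 1--21, 2017.
\bibitem{GP73} G. H. Golub and V. Pereyra, ``The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate,'' \emph{SIAM J. Numer. Anal.}, vol. 10, no. 2, pp. 413--432, 1973.
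\bibitem{AF03} R. A. Adams and J. J. F. Fournier, \emph{Sobolev Spaces}, 2nd ed. Academic Press, 2003.
\end{thebibliography}
\end{document}
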